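# A Short Proof That the Sum of Cumulant Moduli Is a Contrast

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note concerns the separation of independent sources after whitening. Moreau showed that the sum of the moduli of the output cumulants of order $(p,q)$, $p+q\ge 3$, is a contrast when at most one source has a null cumulant of that order. The theorem is proved here under the same assumptions, for real or complex sources. The analysis of the equality case is replaced by the exhibition of one strict term in a sum, and a source with null cumulant needs no separate treatment. The same terms also bound the residual interference by the loss of contrast.

## 1 INTRODUCTION

In blind source separation, one seeks independent signals from unknown linear mixtures of them. After whitening, only an orthonormal matrix remains to be found. Comon [1] proposed to find it by maximizing a contrast, for instance a sum of squared cumulants. Moreau [2] showed that the sum of the moduli of the $(p,q)$ cumulants is also a contrast, provided that $p+q\ge3$ and at most one source cumulant is null. For fourth-order cumulants, see also [3] and [4, Theorem 2].

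The proof in [2] first bounds the criterion and then determines the maximizers in three steps:

1. Equality gives an equation for each column of the global matrix whose source has a non-null cumulant.
2. These equations are solved, which identifies all columns except possibly one.
3. The remaining column is recovered from orthonormality.

We keep the bound of [2] and replace these three steps by one observation. If an output contains two sources, then one of the two has a non-null cumulant, and its term makes the bound strict.

The original proof is already short, so the gain is modest, and the ingredients have precedents. The comparison of high powers of the coefficients with their squares is classical [5][1]. Bounding each output by a weighted mean of source values is the approach of Pham [6]. The closest argument is that of Jha, Besserve and Buchholz [7, Corollary 2] for a Wasserstein contrast (see also [8]). They use an inequality that is strict on every row mixing two sources, and sum it over the rows. We use that organization here. For cumulants, strictness is visible on a single matrix entry, so no auxiliary theorem is needed. We know of no simpler proof of the theorem of [2].

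## 2 PROBLEM FORMULATION

Fix integers $p,q\ge0$ with $r=p+q\ge3$. The source vector $a$ has $N$ independent components, real or complex, with zero mean, unit variance and finite moments of order $r$. In the noiseless model, the output of the separator is

$$y=Sa, \tag{1}$$

where $S=(s_{ij})$ is the $(N,N)$ global matrix. The output is white, i.e. $\mathrm{E}\,yy^H=I$, exactly when $S$ is orthonormal, i.e. $SS^H=S^HS=I$. The only consequence of orthonormality that we need is that rows and columns have unit norm:

$$\sum_j |s_{ij}|^2=1\quad\text{for all } i,\qquad \sum_i |s_{ij}|^2=1\quad\text{for all } j. \tag{2}$$

An orthonormal matrix is *separating* if no output contains two sources, i.e. if no row has two non-zero entries. This is the usual condition

$$S=DP, \tag{3}$$

with $P$ a permutation matrix and $D$ diagonal with diagonal entries of modulus one. Indeed, by (2), each row then has a single non-zero entry, of modulus one. These $N$ entries lie in distinct columns because no column is zero.

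Let $C_{p,q}z$ denote the joint cumulant of $p$ copies of $z$ and $q$ copies of its conjugate $z^*$. Cumulants are multilinear, and they vanish when their arguments split into two non-empty independent groups [9, Section 2.3]. These two standard properties give

$$C_{p,q}(dz)=d^p(d^*)^q\,C_{p,q}z \tag{4}$$

for any scalar $d$, and

$$C_{p,q}y_i=\sum_j s_{ij}^p(s_{ij}^*)^q\,C_{p,q}a_j . \tag{5}$$

No other outside result is used.

## 3 SOURCE SEPARATION CRITERIA

Following [1][2], a function $\mathcal I$ of white vectors is a *contrast* for a class of source vectors if:

- **(C1)** $\mathcal I(DPy)=\mathcal I(y)$ for every $y$ in its domain and all $D,P$ as in (3).
- **(C2)** $\mathcal I(Sa)\le\mathcal I(a)$ for every $a$ in the class and every orthonormal $S$, with equality if and only if $S$ is separating.

For vectors with finite moments of order $r$, the function under study is

$$\mathcal I_{(p,q)}(y)=\sum_{i=1}^N|C_{p,q}y_i| . \tag{6}$$

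We write $c_j=|C_{p,q}a_j|$.

**Theorem 1** (Moreau [2]) *For $p+q\ge3$, the function $\mathcal I_{(p,q)}$ is a contrast for source vectors with at most one null cumulant of order $(p,q)$.*

*Proof:* By (4), a matrix $DP$ only permutes the terms of (6). This gives (C1), and equality in (C2) for separating $S$.

If $S$ is not separating, some row has two non-zero entries. Both have modulus less than $1$ by (2), and at least one lies in a column with $c_j>0$. The inequality $c_j|s_{ij}|^r\le c_j|s_{ij}|^2$, valid for every entry, is strict for that one. Therefore

$$\mathcal I_{(p,q)}(Sa)\ \le\ \sum_{i,j}c_j|s_{ij}|^r\ <\ \sum_{i,j}c_j|s_{ij}|^2\ =\ \mathcal I_{(p,q)}(a), \tag{7}$$

where the first step is the triangle inequality in (5) and the last uses the column sums in (2). ∎

Under the assumptions of the theorem, a white output is thus separated exactly when $\sum_i|C_{p,q}y_i|=\sum_j c_j$, that is, when it solves

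$$\max\ \sum_{i=1}^N|C_{p,q}y_i|\quad\text{subject to}\quad \mathrm{E}\,yy^H=I. \tag{8}$$

With $\le$ in place of $<$, the chain (7) holds for every orthonormal $S$, every $r\ge2$ and any number of null cumulants. This is Proposition 1 of [2]. For the theorem itself, the assumption on null cumulants cannot be weakened: a rotation of two sources with null cumulants leaves (6) unchanged.

The second criterion of [2] concerns the cumulants of order $(p,p)$, which are real. It is deduced as in that paper, and one null cumulant can be allowed.

**Theorem 2** *Let $p\ge2$ and $\varepsilon=\pm1$. The function $\mathcal J_{(p,p)}(y)=\varepsilon\sum_i C_{p,p}y_i$ is a contrast for source vectors such that $\varepsilon C_{p,p}a_j\ge0$ for all $j$, with equality for at most one $j$.*

*Proof:* Property (C1) follows from (4). By (5), $\varepsilon C_{p,p}y_i=\sum_j c_j|s_{ij}|^{2p}\ge0$. So $\mathcal J_{(p,p)}(Sa)=\mathcal I_{(p,p)}(Sa)$ for every $S$, and Theorem 1 gives (C2). ∎

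## 4 RESIDUAL INTERFERENCE

This section is not needed for the theorems above. It shows what is gained by keeping all the terms in (7) instead of one. Let $N\ge2$ and set

$$w_{ij}=|s_{ij}|^2,\qquad \Delta=\mathcal I_{(p,q)}(a)-\mathcal I_{(p,q)}(Sa).$$

Let $\theta=1/2$ if $r=3$, and $\theta=1$ if $r\ge4$.

**Proposition 1** *For sources as in Section 2 and any orthonormal $S$,*

$$\Delta\ \ge\ \theta\sum_i\sum_{j<k}(c_j+c_k)\,w_{ij}w_{ik}. \tag{9}$$

*If at most one $c_j$ is zero, then $\gamma=\min_{j\ne k}(c_j+c_k)$ is positive and*

$$\sum_i\Big(1-\max_j w_{ij}\Big)\ \le\ \frac{2\Delta}{\theta\gamma}. \tag{10}$$

*Proof:* For $0\le t\le1$ we have $1-t^{r-2}\ge\theta(1-t^2)$. When $r=3$ this is $(1-t)^2\ge0$, and when $r\ge4$ it is $t^{r-2}\le t^2$. The first and last steps of (7) then give

$$\Delta\ \ge\ \theta\sum_{i,j}c_jw_{ij}(1-w_{ij}).$$

Substituting $1-w_{ij}=\sum_{k\ne j}w_{ik}$ and grouping $(j,k)$ with $(k,j)$ yields (9). Finally, for each $i$,

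$$2\sum_{j<k}w_{ij}w_{ik}=1-\sum_jw_{ij}^2\ \ge\ 1-\max_jw_{ij},$$

so (9) implies (10). ∎

The left side of (10) is the power left in the outputs once the dominant source of each has been removed. The bound is attained for $p=q=2$ by a rotation of angle $\pi/4$ of two sources whose cumulants have the same sign. In that case $\Delta=\gamma/2$ and both sides equal $1$.

A margin involving $1-\sum_jw_{ij}^2$ is given in [7] for the Wasserstein contrast with strongly log-concave sources. For real fourth-order cumulants, the pairwise sums $c_j+c_k$ also appear in the asymptotic variances of [4, Corollary 2].
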